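\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title[Spectral gap of binary collision processes]
{A short proof of the spectral gap bound for ergodic binary collision
processes on the $d$-dimensional lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Sasada's spectral gap bound for binary collision
processes with a conservation law and a homogeneous product reversible measure.
Suppose that the process of simple averages is ergodic, that its three-site gap
is uniformly larger than $1/3$, and that the two-site gap of the given process
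is uniformly positive. Then the gap is bounded below by a constant on the
complete graph, and by a constant times $N^{-2}$ on a cube of side $N$.
The original proof passes from the complete graph to the lattice through a
moving particle lemma. We replace that step by a triangle inequality for the
collisions themselves, which has a one-line proof and lowers the comparison
constant from $96d$ to $2d$. Ergodicity is tacit in the original statement,
and we show by an example that it cannot be omitted.
\end{abstract}

\maketitle

\section{Introduction}

Proofs of hydrodynamic limits often require that a conservative dynamics in a
cube of side $N$ have a spectral gap of order at least $N^{-2}$ (see \cite{KL}).
For binary collision processes, Sasada \cite[Theorem 2.3]{Sa} reduced this
estimate to one condition on two sites and one on three sites. The proof has
three parts. Caputo's theorem \cite{Ca} treats collisions given by simple
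averages on the complete graph, a comparison theorem carries the bound to the
lattice, and conditioning on all but two sites extends it to general collisions.

Most of the work in that proof lies in the second part, which follows Cancrini,
Caputo and Martinelli \cite[Section 2.5]{CCM}. A collision of distant sites is
first bounded by a local collision and an exchange of distant sites. That
exchange is factored into neighboring exchanges, going out along a path and
back, and is estimated by telescoping. This is the moving particle lemma.
Finally the neighboring exchanges are converted back into collisions.

In this paper we remove the passage through distant exchanges. The cost of a
collision is the distance from a function to a subspace, and these distances
satisfy a triangle inequality which can be iterated directly. The other two
parts rest on the ideas of \cite{Ca} and \cite{Sa}. We prove each in a few
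lines, so that the proof of the main result, Theorem \ref{thm:main}, quotes
nothing beyond the spectral theorem. Sharper estimates on arbitrary graphs are
now known for exchange models whose generators preserve polynomials
\cite{KQS,CQS}, but the general setting of \cite{Sa} has no such structure.

We begin with the Kac walk \cite{K}. Let $\nu=\nu_{N,\omega}$ be the uniform
probability measure on the sphere $\{\eta\in\R^N:\sum_i\eta_i^2=\omega\}$, where
$\omega>0$, and let $\|\cdot\|$ be the norm of $L^2(\nu)$. For a pair of sites
$b=\{i,j\}$, set
\begin{equation}\label{eq:ED}
E_bf=E_{i,j}f=\nu(f\mid \eta_k,\ k\notin b),\qquad
D_b=D_{i,j}=E_b-\mathrm{Id},
\end{equation}
and put $D_{i,i}=0$. Thus $E_{i,j}$ averages over the rotations of the plane
$(\eta_i,\eta_j)$. The generator of the walk and its spectral gap are
\begin{equation}\label{eq:gap}
\cL^*=\frac1N\sum_{i<j}D_{i,j},\qquad
\la^*(N,\omega)=\inf_{\nu(f)=0,\ \|f\|=1}\nu\big(f(-\cL^*)f\big).
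\end{equation}

For the local walk, take $\nu=\nu_{N^d,\omega}$ and index the coordinates by
$\La_N=\{1,\dots,N\}^d$. Let $B_N$ be the set of bonds, that is, of unordered
nearest neighbor pairs in $\La_N$. The generator is
\begin{equation}\label{eq:loc}
\cL^{*,loc}=\sum_{b\in B_N}D_b,
\end{equation}
and its gap $\la^{*,loc}(N,\omega)$ is defined as in \eqref{eq:gap}.

\begin{theorem}\label{thm:kac}
For the Kac walk, for all $d\ge1$, $N\ge2$ and $\omega>0$,
\[
\la^{*,loc}(N,\omega)\ge\frac{1}{2dN^2}\,\la^*(N^d,\omega).
\]
\end{theorem}

This is \cite[Theorem 1.2]{Sa} with $2$ in place of $96$. We prove it next.
Section 2 contains the general setting and the main theorem, and Section 3
returns to the examples of \cite{Sa}.

\subsection{Proof of Theorem \ref{thm:kac}}\label{sec:proof}

The only property of $\nu$ used in this subsection is its invariance under
permutations of the coordinates. The operator $E_b$ is the orthogonal projection
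onto the functions of $(\eta_k)_{k\notin b}$. Hence $\|D_bf\|$ is the distance
from $f$ to this subspace, and $\nu(f(-D_b)f)=\|D_bf\|^2$.

\begin{lemma}\label{lem:triangle}
For distinct sites $x,y,z$ and all $f\in L^2(\nu)$,
\[
\|D_{x,y}f\|\le\|D_{x,z}f\|+2\|D_{z,y}f\|.
\]
\end{lemma}

\begin{proof}
Let $g=E_{x,z}f$ and $h=E_{z,y}f$, and let $\pi$ be the isometry of $L^2(\nu)$
which interchanges the variables $\eta_z$ and $\eta_y$. Then $\pi h=h$, and
$\pi g$ involves neither $\eta_x$ nor $\eta_y$. Therefore
\[
\|D_{x,y}f\|\le\|f-\pi g\|\le\|f-h\|+\|\pi(h-g)\|\le2\|f-h\|+\|f-g\|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kac}]
For $x,y\in\La_N$, let $B(x,y)$ be the set of all $d(N-1)$ bonds along the lines
\[
\{(y_1,\dots,y_{k-1},t,x_{k+1},\dots,x_d):1\le t\le N\},\qquad k=1,\dots,d.
\]
It contains a self-avoiding path from $x$ to $y$. Keep $x$ fixed and apply
Lemma \ref{lem:triangle} at each step of this path after the first. With the
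Cauchy--Schwarz inequality, this gives
\[
\|D_{x,y}f\|^2\le\Big(2\sum_{b\in B(x,y)}\|D_bf\|\Big)^2
\le4dN\sum_{b\in B(x,y)}\|D_bf\|^2 .
\]
For a given bond $b$, the condition $b\in B(x,y)$ fixes $d-1$ of the $2d$
coordinates of $(x,y)$, so it holds for exactly $N^{d+1}$ ordered pairs. Hence
\begin{align*}
\nu\big(f(-\cL^*)f\big)&=\frac1{2N^d}\sum_{x,y\in\La_N}\|D_{x,y}f\|^2\\
&\le2dN^2\sum_{b\in B_N}\|D_bf\|^2
=2dN^2\,\nu\big(f(-\cL^{*,loc})f\big).\qedhere
\end{align*}
\end{proof}

\begin{remark}
The idea of moving one end of a collision by an exchange comes from the proof of
\cite[Lemma 2.5]{CCM} and from \cite[Lemma 1.1]{Sa}, and the identity $\pi h=h$
is used in \cite[Lemma 1.2]{Sa}. In those papers the estimate is for squared
norms, with a factor $2$ or $3$ in front of the displaced collision. Iteration
would cost a factor exponential in the length of the path. The estimate is
instead applied once, with a distant exchange, which then calls for the moving
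particle lemma. What makes this unnecessary here is the coefficient $1$ in front
of $\|D_{x,z}f\|$. Counting coordinate paths is standard in comparison arguments
(cf.\ \cite{DS}). For spin-$\frac12$ systems, where $E_b$ is just the
symmetrization of two sites, a path inequality with a better constant appears in
\cite{RR}.
\end{remark}

\section{General setting}

We use the setting of \cite{Ca,Sa}. Let $\mu$ be a probability measure, other
than a point mass, on a measurable space $X$, and let $\xi:X\to\R^m$ be
measurable. Write $\Theta_N$ for the set of values of
$\sum_{i=1}^N\xi(\eta_i)$. For $\omega\in\Theta_N$, let $\nu=\nu_{N,\omega}$ be
the product measure $\mu^N$ conditioned on this sum being $\omega$. As in those
papers, it is part of the setting that these conditional measures are well
defined and have their two usual properties:
\begin{itemize}
\item[(a)] $\nu$ is invariant under permutations of the coordinates;
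\item[(b)] given the coordinates outside a set $A$, those in $A$ have law
$\nu_{|A|,\omega'}$, where
$\omega'=\omega-\sum_{i\notin A}\xi(\eta_i)=\sum_{i\in A}\xi(\eta_i)$.
\end{itemize}
Formulas \eqref{eq:ED}--\eqref{eq:loc} define the processes of simple averages
$\cL^*$ and $\cL^{*,loc}$ and their gaps. We call $\cL^*$ \emph{ergodic} if, for
all $N\ge2$ and $\omega\in\Theta_N$, its kernel in $L^2(\nu_{N,\omega})$ consists
of the constants.

A general collision rule is a family of self-adjoint operators
$\cL_0=\cL_0^\omega\le0$ on $L^2(\nu_{2,\omega})$, $\omega\in\Theta_2$, which
vanish on constants and may be unbounded. Let $\cL_b$ denote $\cL_0$ acting on
the two coordinates in $b$, taken in a fixed order, with the other coordinates
frozen. Put
\[
\cL=\frac1N\sum_{i<j}\cL_{\{i,j\}},\qquad \cL^{loc}=\sum_{b\in B_N}\cL_b .
\]
As in \cite{Sa}, each of these operators is given on a dense domain, containing
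the constants, of functions whose two-site sections lie in the domain of
$\cL_0$. The gaps $\la(N,\omega)$ and $\la^{loc}(N,\omega)$ are defined as in
\eqref{eq:gap}, with $f$ in that domain. If $\nu$ is a point mass, all gaps are
$+\infty$. Finally, set
\[
\la(2)=\inf_{\omega\in\Theta_2}\la(2,\omega),\qquad
\la^*(3)=\inf_{\omega\in\Theta_3}\la^*(3,\omega),\qquad
\kappa=\frac12\sup_{\omega\in\Theta_2}\|\cL_0^\omega\|_{\mathrm{op}}.
\]

The following two comparison theorems do not require ergodicity.

\begin{theorem}\label{thm:lattice}
For all $d\ge1$, $N\ge2$ and $\omega\in\Theta_{N^d}$,
\[
\la^{*,loc}(N,\omega)\ge\frac{1}{2dN^2}\,\la^*(N^d,\omega).
\]
\end{theorem}

\begin{proof}
The proof in Section \ref{sec:proof} uses only (a).
\end{proof}

The second comparison, with its proof, is due to Sasada \cite[Theorem 2.2]{Sa}.

\begin{theorem}\label{thm:rule}
For all $N\ge2$ and all admissible $\omega$,
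\[
\la(N,\omega)\ge2\la(2)\,\la^*(N,\omega),\qquad
\la^{loc}(N,\omega)\ge2\la(2)\,\la^{*,loc}(N,\omega).
\]
If $\kappa<\infty$, the reverse inequalities hold with $\kappa$ in place of
$\la(2)$ whenever $\nu$ is not a point mass.
\end{theorem}

\begin{proof}
The two-site generator is $\frac12\cL_0$, so the quadratic form of $-\cL_0$ lies
between $2\la(2)$ and $2\kappa$ times the variance. By (b) we may apply this
conditionally on the coordinates outside $b$. Taking expectations gives
\[
2\la(2)\|D_bf\|^2\le\nu\big(f(-\cL_b)f\big)\le2\kappa\|D_bf\|^2 .
\]
Now sum over $b$ and take the infimum over $f$. Since $\cL^*$ and $\cL^{*,loc}$
are bounded, restricting $f$ to the dense domains above does not change their
gaps.
\end{proof}

We come to the main theorem, which is \cite[Theorem 2.3]{Sa} with explicit
constants and with ergodicity stated (see Remark \ref{rem:ergodic}).

\begin{theorem}\label{thm:main}
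Suppose that $\cL^*$ is ergodic, $\la^*(3)>\frac13$ and $\la(2)>0$. Let
$c=\min\{\frac12,\,3\la^*(3)-1\}>0$. Then, for all $d\ge1$ and $N\ge2$,
\begin{align*}
\la^*(N,\omega)&\ge c, & \la(N,\omega)&\ge2c\,\la(2)
&&(\omega\in\Theta_N),\\
\la^{*,loc}(N,\omega)&\ge\frac{c}{2dN^2}, &
\la^{loc}(N,\omega)&\ge\frac{c\,\la(2)}{dN^2}
&&(\omega\in\Theta_{N^d}).
\end{align*}
\end{theorem}

\begin{proof}
By Theorems \ref{thm:lattice} and \ref{thm:rule}, it suffices to prove the first
bound. We use Caputo's argument \cite{Ca}, written as an operator inequality in
the manner of Knabe \cite{Kn}. Consider the orthogonal projections $P_b=-D_b$,
where $b$ runs over all pairs of sites. Set
\[
H=\sum_bP_b=-N\cL^*,\qquad H_T=\sum_{b\subset T}P_b
\]
for each set $T$ of three sites.

By (b), once the coordinates outside $T$ are fixed, $-\frac13H_T$ is the
three-site generator of simple averages. The spectrum of $H_T$ then lies in
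$\{0\}\cup[3\la^*(3),\infty)$. Integrating over the fixed coordinates, we get
$H_T^2\ge(1+\varepsilon)H_T$, where $\varepsilon=3\la^*(3)-1$.

Again by (b), $E_b$ redraws the coordinates in $b$ from a law which depends on
those coordinates alone. So for disjoint $b$ and $b'$ the projections $P_b$ and
$P_{b'}$ commute, and $P_bP_{b'}\ge0$. Two distinct pairs which meet lie in
exactly one $T$, and each pair lies in $N-2$ sets $T$. Therefore
\[
H^2-H=\sum_{b\ne b'}P_bP_{b'}\ge\sum_T(H_T^2-H_T)
\ge\varepsilon\sum_TH_T=\varepsilon(N-2)H .
\]
Since $H\ge0$, every nonzero point of its spectrum is at least
$1+\varepsilon(N-2)\ge cN$. The kernel of $H$ consists of the constants, so
$\la^*(N,\omega)\ge c$.
\end{proof}

\begin{remark}\label{rem:ergodic}
Ergodicity is not listed among the hypotheses of \cite[Theorem 2.3]{Sa}. It is
used tacitly in the result quoted there from \cite{Ca}, at the point where an
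inequality between $H^2$ and $H$ is read as a bound on the gap. The conclusion
$\la^*(N,\omega)>0$ implies ergodicity, so Theorem \ref{thm:main} covers every
model for which the original statement is true.

The hypothesis does not follow from the other two. Take $X=\{0,1,4\}$, $\mu$
uniform, $\xi(\eta)=\eta$ and $\cL=\cL^*$, so that $\la(2)=\frac12$. A sum of two
or of three elements of $X$ determines its terms up to order. Hence
$\nu_{3,\omega}$ is uniform on one orbit of the permutation group, and
$-\cL^*=\frac12\mathrm{Id}-\frac16S$, where $S$ is the sum of the three
transpositions. On an orbit of size $3$, $S$ is the all-ones matrix. On an orbit
of size $6$, it is the adjacency matrix of $K_{3,3}$. In both cases its second
largest eigenvalue is $0$, so $\la^*(3)=\frac12$. Yet the configuration
$(1,1,1,1)$ never moves and has $\nu_{4,4}$-measure $\frac15$, so
$\la^*(4,4)=0$.
\end{remark}

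\section{Examples}

We check that the three families considered in \cite{Sa} are ergodic. Note that
$\cL^*f=0$ if and only if $E_bf=f$ for every pair $b$. The values of $\la^*(3)$
quoted below serve only to apply Theorem \ref{thm:main}.

\subsection{Kac walk}
Take $X=\R$, $\xi(\eta)=\eta^2$ and $\mu$ a centered Gaussian measure. A function
fixed by every $E_b$ is invariant under the rotations of the coordinate planes.
These generate $SO(N)$, so the function is constant on the sphere. By
\cite{CCL}, $\la^*(3)=\frac5{12}$, and thus $c=\frac14$. For every collision rule
we obtain
\[
\la^{*,loc}(N,\omega)\ge\frac1{8dN^2},\qquad
\la^{loc}(N,\omega)\ge\frac{\la(2)}{4dN^2}.
\]
The corresponding constants in \cite{Sa} are $384$ and $192$.

\subsection{Energy exchange model}
Take $X=(0,\infty)$, $\xi(\eta)=\eta$ and $\mu$ a Gamma distribution of shape
$\gamma>0$, as in the models of \cite{GKS}. Then $\nu$ has a positive continuous
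density on an open simplex. A function fixed by $E_{i,j}$ has zero
distributional derivative in the direction $e_i-e_j$. These directions span the
tangent space of the simplex, which proves ergodicity. By
\cite[Theorem 3.2]{Sa}, $\la^*(3)=\frac{1+3\gamma}{3(1+2\gamma)}$. Hence, for
every collision rule,
\[
\la^{loc}(N,\omega)\ge\frac{\gamma}{1+2\gamma}\cdot\frac{\la(2)}{dN^2}.
\]

\subsection{Zero-range processes}
Here $X=\{0,1,2,\dots\}$, $\xi(\eta)=\eta$, and $\mu$ gives positive mass to
every point. From any configuration, successive averages on
$\{1,2\},\dots,\{1,N\}$ bring all particles to site $1$ with positive
probability. Thus $\cL^*$ is ergodic, and Theorem \ref{thm:main} applies whenever
$\la^*(3)>\frac13$ and $\la(2)>0$.

\end{document}
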